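# Universality of Nonconvex Polynomial Differential Inclusions and the Limits of Discrete Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a nonconvex optimal control problem with polynomial data and finitely many endpoint constraints can differ from its relaxation. For each $d$ we construct one finite-dimensional differential inclusion whose velocity set consists of two polynomial vector fields. Given any compact set $K\subset[0,1]^d$ and any Suslin set $S\subset K$, a suitable affine subspace meets its reachable set in $S$ and its relaxed reachable set in $K$. The same holds for a finite family of quadratic vector fields. Consequently, the optimal values of a Mayer problem and of its relaxation can be any two $[0,1]$-valued functions of the endpoint data permitted by order, lower semicontinuity, and the Suslin property. In particular, no iterated limit of approximations that are Borel measurable in these data always recovers the unrelaxed value. The parameters for which a constant arc is an intermediate local minimizer can also form a non-Borel set. For rational data, relaxation stability and local minimality are not arithmetical properties.

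**Key words.** optimal control, nonconvex differential inclusions, reachable sets, relaxation stability, discrete approximations, intermediate local minimizers, Suslin sets

**AMS subject classification.** 49J21, 49J45, 49M25, 93B03, 03E15

## 1 Introduction

We study the *Bolza problem* $(P)$:

$$\text{minimize}\quad J[x]:=\varphi_0(x(1))+\int_0^1\vartheta(x(t),\dot x(t))\,dt \tag{1.1}$$

over the trajectories of a compact-valued, locally Lipschitzian *differential inclusion*

$$\dot x(t)\in F(x(t))\quad\text{a.e. }t\in[0,1],\qquad x(0)=0, \tag{1.2}$$

that satisfy finitely many *endpoint constraints* of the form $\varphi_i(x(1))\le0$ or $\varphi_i(x(1))=0$. Convexification in the velocity variable gives the *relaxed problem* $(R)$. The equality $\inf(P)=\inf(R)$ is called *relaxation stability*.

Mordukhovich [16] analyzed $(P)$ in Banach spaces through Euler approximations with slightly perturbed endpoint constraints. His convergence theorem [16, Theorem 3.2] applies to those intermediate local minimizers that remain minimizers after relaxation. The other minimizers are treated there by an indirect argument aimed at necessary conditions. Convergence of optimal values in [17, Chapter 6] also rests on relaxation stability.

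This raises two questions. Is relaxation a feature of these particular schemes, or must every approximation method rely on some such restriction? And how different can $(P)$ and $(R)$ be when their data are given by finitely many polynomials?

We answer both by a *universality theorem*. Let $\mathcal R$ and $\widehat{\mathcal R}$ be the sets of endpoints $x(1)$ of ordinary and relaxed trajectories. The second set is compact, and the first is a Suslin subset of it. Theorem 6.1 shows that their affine sections obey no further restriction. For each $d$ there is a single inclusion $\dot x\in\{f_1(x),f_2(x)\}$, with polynomial $f_1,f_2$ having rational coefficients, such that every pair

$$S\subset K\subset[0,1]^d,\qquad S\text{ Suslin},\quad K\text{ compact},$$

is a pair of sections of $(\mathcal R,\widehat{\mathcal R})$. One real number selects the section. The theorem also holds for finitely many quadratic fields of a simple form, whereas affine fields of that form always give $\mathcal R=\widehat{\mathcal R}$. Among the consequences are the following.

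- There are two nilpotent rational matrices for which $\dot x\in\{A_1x,A_2x\}$ has a non-Borel reachable set.
- In a fixed family of polynomial Mayer problems, all of which have optimal solutions, $\inf(P)$ is not an iterated limit of Borel functions of the data.
- Under relaxation stability, the Euler values can converge arbitrarily slowly.
- In another fixed family, no countable list of necessary conditions, each Borel in the data, is sufficient for intermediate local minimality.

Let us place these results among earlier work. Łojasiewicz and Sussmann [14] showed that reachable sets and optimal cost functions of real-analytic systems need not be subanalytic. Accumulating switching times in polynomial problems go back to Fuller [9]. Relaxation gaps are related to abnormality in [18] and are constructed under smooth state constraints in [5]; robustness of reachability under sampling is studied in [6]. For $C^\infty$ data every closed set is a zero set and can be written directly into the dynamics, so we claim no novelty for irregular examples in that class. To the best of our knowledge, universality for polynomial data is new, even for the convex problem $(R)$.

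Our constructions borrow several ideas from the theory of computation:

- piecewise affine and piecewise constant dynamics can simulate machines [3, 13];
- infinitely many shrinking steps can fit into finite time [2, 7];
- a real number can store an infinite program [21];
- recurrence of nondeterministic machines is $\Sigma^1_1$-hard [1, 11].

The vector fields in [2, 3, 7] are discontinuous, and the polynomial simulation in [10] uses an unbounded time interval. Here the fields are polynomial and the interval is fixed. A single integral constraint enforces all the discrete steps, and recurrence is exactly what separates ordinary trajectories from relaxed ones.

Our state dimensions are large and have not been optimized. The universal sections lie in the boundary of $\widehat{\mathcal R}$, and we assert nothing about generic problems.

Section 2 introduces the inclusions under study, and Section 3 constructs a universal discrete-time inclusion. Sections 4 and 5 realize it by quadratic and by two-valued differential inclusions, respectively. Section 6 contains the main theorem and its consequences for optimal values. Section 7 treats local minimizers and rational data.

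A set is *Suslin* (or analytic) if it is a continuous image of a Polish space. We use two classical facts [12, Section 14]. There are non-Borel Suslin subsets of $[0,1]$. Every Suslin subset of $[0,1]^d$ is the projection of a $G_\delta$ subset of $[0,1]^{d+1}$. A *polytope* always has rational vertices, and a *polyhedral set* is a finite union of polytopes.

## 2 Finite-Valued Inclusions and Their Relaxation

Throughout, $F(x)=\{f_1(x),\dots,f_m(x)\}$. *Weights* are measurable functions $\lambda_j\ge0$ with $\sum_j\lambda_j=1$. They are *ordinary* if they take only the values $0$ and $1$. By measurable selection, the relaxed trajectories of (1.2) are the solutions of

$$\dot x=\sum_{j=1}^m\lambda_j(t)f_j(x),\qquad x(0)=0, \tag{2.1}$$

and the ordinary trajectories are those generated by ordinary weights.

**Definition 2.1 (classes of inclusions).** *Inclusion (1.2) is* TRIANGULAR *if the $f_j$ are polynomial with rational coefficients and, in some common ordering of the coordinates, each component depends only on earlier coordinates. It is* TWO-VALUED *if it is triangular and $m=2$. It is* QUADRATIC *if*

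$$x=(z,w)\in\mathbb R^n\times\mathbb R,\qquad f_j(z,w)=(u_j,Q_j(z)), \tag{2.2}$$

*where the $u_j$ are distinct rational vectors and each $Q_j$ is the sum of the squares of some coordinates of $z$.*

Quadratic inclusions are triangular. For a triangular inclusion, all relaxed trajectories and Euler polygons stay in a fixed ball, on which $F$ is Lipschitzian. Thus the standing assumptions of [16] hold for the problems considered below.

The set $\widehat{\mathcal R}$ is compact and equals the closure of $\mathcal R$; see [4, Chapter 2]. The set $\mathcal R$ is Suslin, because ordinary weights form a closed subset of $L^1$ and the endpoint depends continuously on them.

The next observation shows that degree two in (2.2) is the first at which the two sets can differ.

**Proposition 2.2 (exact relaxation in degree one).** *If the functions $Q_j$ in (2.2) are replaced by affine functions, then $\mathcal R=\widehat{\mathcal R}$.*

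**Proof.** Take weights $\lambda$ with trajectory $(z,w)$. Fix $i\ne j$, and put $E:=\{\lambda_i\lambda_j>0\}$ and $\delta:=u_i-u_j$. Let $L_l$ be the linear part of $Q_l$.

Replace $(\lambda_i,\lambda_j)$ by $(\lambda_i+\phi,\lambda_j-\phi)$, where $-\lambda_i\le\phi\le\lambda_j$ and $\phi=0$ off $E$. With $\Phi(t):=\int_0^t\phi$, the arc $z$ becomes $z+\Phi\delta$, and $w(1)$ changes by

$$\int_0^1\phi(t)\Big[(Q_i-Q_j)(z(t))+\int_t^1\sum_l\lambda_l(s)L_l\delta\,ds\Big]dt+\tfrac12\Phi(1)^2(L_i-L_j)\delta.$$

The endpoint is therefore unchanged if two linear integrals of $\phi$ vanish. They vanish for $\phi=0$. By Lyapunov's theorem [8, Chapter 16], they also vanish for some $\phi$ with $\phi(t)\in\{-\lambda_i(t),\lambda_j(t)\}$ on $E$.

The new weights satisfy $\lambda_i\lambda_j=0$, and no weight has become positive where it was zero. Treating all pairs in turn gives ordinary weights. $\triangle$

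We will twice need to remove pauses from a trajectory.

**Lemma 2.3 (change of time).** *Let $\lambda_j\ge0$ be bounded and measurable on $[0,T]$, and put $\tau(t):=\int_0^t\sum_j\lambda_j$. There are weights $\tilde\lambda_j$ on $[0,\tau(T)]$ such that $\lambda_j=(\tilde\lambda_j\circ\tau)\dot\tau$ a.e. They are ordinary if $\lambda_i\lambda_j=0$ a.e. whenever $i\ne j$.*

**Proof.** The increments of $\int_0^t\lambda_j$ are dominated by those of $\tau$. Hence $\int_0^t\lambda_j=\Lambda_j(\tau(t))$, where the $\Lambda_j$ are nondecreasing Lipschitz functions whose sum is the identity. Take $\tilde\lambda_j:=\Lambda_j'$ and apply the change of variables formula. The same formula gives $\int\tilde\lambda_i\tilde\lambda_j=\int_{\{\dot\tau>0\}}\lambda_i\lambda_j/\dot\tau$, which proves the last assertion. $\triangle$

## 3 A Universal Discrete-Time Inclusion

**Definition 3.1 (marked inclusions).** *A* MARKED INCLUSION *is a pair of polyhedral sets $\Gamma^*\subset\Gamma\subset[0,1]^\nu\times[0,1]^\nu$ with $\Gamma\neq\emptyset$. An* ORBIT *is an infinite sequence $(p_k)_{k\ge0}$ with $(p_k,p_{k+1})\in\Gamma$ for all $k$. It is* RECURRENT *if $(p_k,p_{k+1})\in\Gamma^*$ for infinitely many $k$. We write $\operatorname{Orb}$ and $\operatorname{Rec}$ for the sets of initial points of orbits and of recurrent orbits.*

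**Theorem 3.2 (universality in discrete time).** *For each $d$ there is a marked inclusion with $\nu=2d+4$ having the following property. For every compact $K\subset[0,1]^d$ and every Suslin $S\subset K$, there is $c\in[0,1]$ such that*

$$K=\{y\mid(y,c,0)\in\operatorname{Orb}\},\qquad S=\{y\mid(y,c,0)\in\operatorname{Rec}\}.$$

**Proof.** Write the state as $p=(y,c,\omega,q_0,\dots,q_{d+1})$ and put

$$\Delta(p):=\|(y,\omega)-(q_1,\dots,q_{d+1})\|_\infty.$$

Consider the following finite list of instructions. None of them changes a coordinate that it does not mention.

- *Guess:* replace $\omega$ by any number in $[0,1]$.
- *Load:* replace $q_i$ by $\delta$, or replace it by $(q_i+\delta)/2$. These are separate instructions for each $i$ and each $\delta\in\{0,1\}$.
- *Exclude:* do nothing; this is permitted only if $\Delta(p)\ge q_0$.
- *Mark:* do nothing.

Number the instructions $0,\dots,L-1$. Let $\Gamma$ consist of the transitions within $[0,1]^\nu$ that execute some instruction $l$ and simultaneously replace $c$ by $2Lc-2l$. Let $\Gamma^*$ consist of the *Mark* transitions with $\Delta(p)\le q_0$. Both sets are polyhedral.

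Encode an infinite program $l_0,l_1,\dots$ by

$$c:=\sum_{k\ge0}2l_k(2L)^{-k-1}\in[0,1).$$

If $c'$ encodes the shifted program, then $2Lc-2l=c'+2(l_0-l)$. This belongs to $[0,1]$ only for $l=l_0$. Hence every orbit with this initial value of $c$ executes the encoded program. Note that finitely many *Load* instructions can put any dyadic rationals from $[0,1]$ into $q_0,\dots,q_{d+1}$.

Now fix $K$ and $S$. Write the complement of $K\times[0,1]$ in $[0,1]^{d+1}$ as a union of relatively open sup-norm balls $B_1,B_2,\dots$ with dyadic centers in the cube and dyadic radii in $[0,1]$. Empty balls of radius zero are allowed.

Next choose decreasing relatively open sets $O_n\subset[0,1]^{d+1}$ whose intersection $G$ projects onto $S$. Each $O_n$ is the union of the maximal closed dyadic cubes that it contains. These cubes have disjoint interiors, so a point belongs to at most $2^{d+1}$ of them. List all pairs consisting of an index $n$ and a maximal cube of $O_n$, and denote the corresponding cubes by $C_1,C_2,\dots$. A point belongs to infinitely many $C_k$ exactly when it belongs to infinitely many $O_n$, that is, to $G$.

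The program begins with *Guess*. Then, for $k=1,2,\dots$, it loads the center and radius of $B_k$ and executes *Exclude*. If $C_k$ exists, it next loads the center and radius of $C_k$ and executes *Mark*.

This program can be executed forever exactly when $y\in K$. In that case the orbit is recurrent exactly when the guessed number satisfies $(y,\omega)\in G$. Such a guess exists exactly when $y\in S$. $\triangle$

It is convenient to express recurrence by a limit. Given any marked inclusion, let $\widetilde\Gamma$ be the polyhedral set of the following transitions in $[0,1]^{\nu+2}$:

$$\begin{aligned}(p,\varepsilon,\rho)&\to(p',\varepsilon/2,\rho)&&\text{if }(p,p')\in\Gamma,\\(p,\varepsilon,\rho)&\to(p',\varepsilon/2,\rho/2)&&\text{if }(p,p')\in\Gamma^*.\end{aligned} \tag{3.1}$$

Then $p\in\operatorname{Orb}$ if and only if $\widetilde\Gamma$ has an orbit from $(p,1,1)$. Likewise, $p\in\operatorname{Rec}$ if and only if it has such an orbit with $\rho_k\to0$. Along these orbits $\varepsilon_k=2^{-k}$, and $\rho_k$ is an integer multiple of $\varepsilon_k$.

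**Definition 3.3 (representation).** *A triangular inclusion* REPRESENTS *a marked inclusion if, after a permutation of coordinates, there is a rational vector $e$ such that*

$$\operatorname{Orb}=\{p\in\mathbb R^\nu\mid(p,e)\in\widehat{\mathcal R}\},\qquad\operatorname{Rec}=\{p\in\mathbb R^\nu\mid(p,e)\in\mathcal R\}.$$

## 4 Representation by Quadratic Inclusions

In this section we convert discrete steps into motions with constant velocities. The main task is to show that even relaxed trajectories have no other way to satisfy the constraints.

A *timed inclusion* is a finite family of nonempty polytopes $\Pi_\iota\subset[0,1]^\nu\times[0,1]^\nu$, $\iota\in I$, with rational *rates* $\theta_\iota\in(0,1]$. A *run* from $p_0$ consists of infinite sequences $p_k$ and $\iota_{k+1}$ with $(p_k,p_{k+1})\in\Pi_{\iota_{k+1}}$. Its *scales* and *duration* are

$$s_0:=1,\qquad s_{k+1}:=\theta_{\iota_{k+1}}s_k,\qquad D:=\sum_{k\ge0}s_k.$$

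Call the elements $b=(\iota,i)$ of $I\times\mathbb Z/3\mathbb Z$ *banks*. The state $z$ has one block $z_b\in\mathbb R\times\mathbb R^\nu$ for each bank. The first coordinate $\sigma_b$ of this block is its *mass*.

A *transfer* $j$ consists of a source bank $b=(\iota,i)$, a target bank $b'=(\iota',i+1)$, and a vertex $(\pi_j,\pi_j')$ of $\Pi_{\iota'}$. Define

$$(u_j)_b:=-(1,\pi_j),\qquad(u_j)_{b'}:=\theta_{\iota'}(1,\pi_j'),\qquad Q_j(z):=\sum_{b''\ne b,b'}|z_{b''}|^2, \tag{4.1}$$

with all other blocks of $u_j$ equal to zero. Since the second index is taken modulo three, all transfers between two given banks go in the same direction.

Fix a bank $b_0=(\iota_0,0)$. For $p\in\mathbb R^\nu$, let $z^p$ have the block $(1,p)$ in $b_0$ and zeros elsewhere. A *zero-cost path* of length $T$ from $p$ is an arc $z$, together with weights, such that

$$\dot z=\sum_j\lambda_ju_j\ \text{ and }\ \sum_j\lambda_jQ_j(z)=0\ \text{ a.e.},\qquad z(0)=z^p,\quad z(T)=0. \tag{4.2}$$

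Every run from $p$ with finite duration $D$ gives such a path, of length $D$ and with ordinary weights. Indeed, put $b_k:=(\iota_k,k\bmod3)$ and write $(p_k,p_{k+1})$ as a convex combination of vertices with coefficients $\alpha_j$. Apply the corresponding transfers from $b_k$ to $b_{k+1}$ successively, for the times $s_k\alpha_j$. They remove $s_k(1,p_k)$ from $b_k$ and put $s_{k+1}(1,p_{k+1})$ into $b_{k+1}$. The state tends to zero because $s_k\to0$. We now prove the converse.

**Lemma 4.1 (rigidity of zero-cost paths).** *Every zero-cost path of length $T$ from $p$ determines a run from $p$, of duration $D\le T$, and banks $b_1,b_2,\dots$ with the following property. Put $\tau_k:=s_0+\dots+s_{k-1}$. Almost everywhere on $[\tau_k,\tau_{k+1}]$, only transfers from $b_k$ to $b_{k+1}$ have positive weight, and*

$$(p_k,p_{k+1})=\frac1{s_k}\int_{\tau_k}^{\tau_{k+1}}\sum_j\lambda_j(t)(\pi_j,\pi_j')\,dt. \tag{4.3}$$

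*If the weights are ordinary, then $D=T$.*

**Proof.** Call a bank *occupied* at $t$ if $z_b(t)\ne0$. By (4.2), for a.e. $t$ every occupied bank is the source or the target of every transfer with positive weight.

The total mass $M:=\sum_b\sigma_b$ is nonincreasing, since all rates are at most one. As $M(T)=0$, we have $M\ge0$. Let $O\subset(0,T)$ be the open set of times at which at least two banks are occupied. Outside $O$, each mass equals either $M$ or zero and is thus nonnegative.

*Step 1: each component of $O$ performs one complete step.* Two banks occupied at some time remain occupied nearby. Only transfers between them can be used there. All other banks then vanish almost everywhere in that neighborhood, and hence everywhere in it by continuity.

Thus a component $(t',t'')$ of $O$ has a fixed source $b$ and a fixed target $b'=(\iota',i')$. On this component,

$$\dot\sigma_b=-1,\qquad\dot\sigma_{b'}=\theta_{\iota'}.$$

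The masses are nonnegative at both endpoints, so $\sigma_b(t')>0$ and $\sigma_{b'}(t'')>0$. Since neither endpoint lies in $O$, it follows that $z_{b'}(t')=0$ and $z_b(t'')=0$.

Put $s:=t''-t'$, and let $(\pi,\pi')\in\Pi_{\iota'}$ be the average of $\sum_j\lambda_j(\pi_j,\pi_j')$ over the component. Integration gives

$$z_b(t')=s(1,\pi),\qquad z_{b'}(t'')=\theta_{\iota'}s(1,\pi'). \tag{4.4}$$

In particular, the component has length $M(t')$, and $M>0$ on its closure.

*Step 2: almost every time with $M>0$ belongs to $O$.* Let $E_b$ be the set of times at which $b$ is the only occupied bank. For $b''\ne b$, the Lipschitz function $\sigma_{b''}$ vanishes on $E_b$, so its derivative vanishes a.e. on $E_b$.

At almost every time in $E_b$, all transfers in use involve $b$. Choose one, and let $b''$ be its other bank. All transfers in use that affect $b''$ go between $b$ and $b''$, and hence in the same direction. Therefore $\dot\sigma_{b''}\ne0$. This shows that $E_b$ is null.

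*Step 3: the components form a run.* Let $D\le T$ be the first zero of $M$. The components of $O$ lie in $[0,D)$ and cover it up to a null set. For $t<D$, those starting before $t$ have length at least $M(t)>0$. Hence they are finite in number and adjacent, and the first starts at $0$.

There is no last component, because $M$ is positive at the right endpoint of each. The components therefore form a sequence accumulating at $D$. Formula (4.4) gives the required run and (4.3).

Finally, all masses vanish on $[D,T]$. Every single transfer changes a mass, so ordinary weights force $D=T$. $\triangle$

**Theorem 4.2 (quadratic representation).** *Every marked inclusion is represented by a quadratic inclusion. The $w$-coordinate of the vector $e$ is zero.*

**Proof.** Add a coordinate $\beta$ to the states of $\widetilde\Gamma$. Form a timed inclusion in $[0,1]^{\nu+3}$ from the polytopes making up the following two kinds of steps.

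- *Working steps*, of rate $1/2$: starting with $\beta=0$, make a transition of $\widetilde\Gamma$ and put $\beta':=\rho-\rho'$.
- *Waiting steps*, of rate $1$: keep $(p,\varepsilon,\rho)$ fixed and put $\beta':=\beta-\varepsilon\ge0$.

Consider runs from $(p,1,1,0)$. Along such a run the scale always equals $\varepsilon$. After a working step, $\beta$ is an integer multiple of $\varepsilon$. Exactly $\beta/\varepsilon$ waiting steps must follow, and their total duration is $\beta$. Thus runs correspond to orbits of $\widetilde\Gamma$ from $(p,1,1)$, and

$$D=\sum_{k\ge0}2^{-k}+\sum_{k\ge0}(\rho_k-\rho_{k+1})=3-\lim_k\rho_k. \tag{4.5}$$

By Lemma 4.1 and the construction preceding it, an ordinary zero-cost path of length $3$ exists if and only if $p\in\operatorname{Rec}$. Moreover, any zero-cost path of length $3$ implies $p\in\operatorname{Orb}$.

Conversely, if $p\in\operatorname{Orb}$, we obtain a zero-cost path of length $D\le3$. The waiting polytope has the origin as a vertex. The three transfers among its three banks that use this vertex have velocities summing to zero. Giving each of them weight $1/3$ keeps the path at $z=0$ on $[D,3]$.

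Finally, replace $z(t)$ by $z(3-3t)$. Zero-cost paths of length $3$ become the trajectories of the fields $(-3u_j,Q_j(z))$ that go from the origin to $(z^{(p,1,1,0)},0)$. Up to the order of coordinates, this endpoint has the form $(p,e)$. $\triangle$

## 5 Representation by Two-Valued Inclusions

We now reduce the velocity set to two points. An auxiliary subsystem selects the transfers by performing small loops. Since this subsystem can waste time, the duration formula (4.5) no longer detects recurrence. We replace it by deadlines and a decreasing supply of fuel.

**Theorem 5.1 (two-valued representation).** *Every marked inclusion is represented by a two-valued inclusion.*

**Proof.** *Step 1: construction.* Regard the polytopes of $\widetilde\Gamma$ as a timed inclusion with a common rate $\theta$, and form its banks and transfers. For a transfer $j$, let $b'(j)$ be its target. Let $\varepsilon_j'$ and $\rho_j'$ be the $\varepsilon$- and $\rho$-coordinates of $\pi_j'$.

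Give each bank an *account* $g_b\in\mathbb R^2$. Introduce also the remaining time $r$, the fuel $\psi$, and the cost $w$. We define finitely many vector fields $Y_j$, called *operations*, which act on $(z,g,w)$. Derivatives not listed are zero.

- For each transfer $j$, there is the operation
$$\dot z=u_j,\qquad\dot g_{b'(j)}=(r-\rho_j',\ \varepsilon_j'-\psi),\qquad\dot w=Q_j(z)+\sum_{b\ne b'(j)}|g_b|^2.$$
- For each scalar coordinate of $g$, there is a *discharge*, which decreases that coordinate at unit speed.

Number the operations $1,\dots,\ell$. Their number does not depend on $\theta$, so we may set

$$\alpha:=8\ell-7,\qquad\theta:=2^{-\alpha}.$$

Add three coordinates $a,\xi_1,\xi_2$, and define

$$\kappa_j:=\frac{(j+1)^2+1}{(j+1)^2-1},\qquad H_j(\xi):=\Lambda\prod_{i\ne j}(\xi_2-\kappa_i\xi_1^2)^2,$$

where $\Lambda$ is a large integer chosen below. The two vector fields are

$$\begin{aligned}f_+:&\quad\dot a=1,&&\dot\xi=(2a,4a^3),&&(\dot z,\dot g,\dot w)=0,\\f_-:&\quad\dot a=-1,&&\dot\xi=0,&&(\dot z,\dot g,\dot w)=\textstyle\sum_jH_j(\xi)Y_j,\end{aligned} \tag{5.1}$$

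with $\dot r=-1$ and $\dot\psi=-a^2$ in both. They are triangular in the order $a,r,\xi,\psi,z,g,w$.

Let $x^p$ be the state with $z=z^{(p,1,1)}$, $r=2$, $\psi=2^{-12}$, and all other coordinates zero. We show that a relaxed trajectory steers $x^p$ to the origin in time $2$ exactly when $p\in\operatorname{Orb}$, and that an ordinary one does so exactly when $p\in\operatorname{Rec}$. The fields $-2f_\pm$ then give the theorem by time reversal.

*Step 2: trajectories produce orbits.* Take a relaxed trajectory with these endpoints, and let $\mu(t)$ be the weight of $f_-$. Operation $j$ acts with the intensity $\lambda_j:=\mu H_j(\xi)\ge0$. Since $w$ is nondecreasing and vanishes at both ends, $\dot w=0$ a.e.

Apply Lemma 2.3 to the intensities of the transfers, and then apply Lemma 4.1. We obtain an orbit $(p_k,\varepsilon_k,\rho_k)$ of $\widetilde\Gamma$ from $(p,1,1)$. In particular, $p\in\operatorname{Orb}$. We also obtain times $0=t_0<t_1<\cdots$, increasing to some $T_0\le2$. On $[t_k,t_{k+1}]$ the only transfers in use go from $b_k$ to $b_{k+1}$, and their total intensity has integral $s_k>0$.

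Consider the account of $b_{k+1}$. Because $\dot w=0$, it vanishes at some time in $[t_{k+1},t_{k+2}]$. It also vanishes at some time in $[t_{k-1},t_k]$ if $k\ge1$, and at time $0$ if $k=0$. Between these two times it is changed only by discharges and by the transfers on $[t_k,t_{k+1}]$. Hence, componentwise,

$$\int_{t_k}^{t_{k+1}}\sum_{\text{transfers }j}\lambda_j\,(r-\rho_j',\ \varepsilon_j'-\psi)\,dt\ge0.$$

Using (4.3) and the monotonicity of $r$ and $\psi$, we get

$$2-t_k\ge\rho_{k+1},\qquad\psi(t_{k+1})\le2^{-k-1}. \tag{5.2}$$

Thus $\psi(T_0)\le0=\psi(2)$, which forces $a=0$ on $[T_0,2]$. An ordinary trajectory has $|\dot a|=1$ a.e., so it must have $T_0=2$. Then (5.2) gives $\rho_k\to0$, and $p\in\operatorname{Rec}$.

*Step 3: loops.* Start with $(a,\xi)=0$. For $v>0$ and $h:=(j+1)v$, alternate $f_-$ and $f_+$ so that $a$ moves as follows:

$$0\searrow-v\nearrow h\searrow-h\nearrow v\searrow0.$$

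On the first and last descending arcs $\xi=0$, so no operation acts. On the middle descending arc,

$$\xi=(h^2-v^2,\ h^4-v^4),\qquad\xi_2=\kappa_j\xi_1^2\ne0.$$

Since the numbers $\kappa_i$ are distinct, only operation $j$ acts there. Its *amount*, meaning the integral of its intensity, is $\Lambda\gamma_jv^\alpha$ with a constant $\gamma_j>0$. The loop returns to $(a,\xi)=0$, takes time $O(v)$, and uses fuel $O(v^3)$.

Consequently, any one operation can be applied in any amount at most $2\theta^k$ with

$$\text{time}\le C\Lambda^{-1/\alpha}2^{-k},\qquad\text{fuel}\le C\Lambda^{-3/\alpha}8^{-k},$$

where $C$ depends only on $\ell$. Fix $\Lambda$ so large that $\ell$ such loops together take time at most $2^{-k-2}$ and use fuel at most $2^{-13}8^{-k}$.

We also use *idle loops* $0\searrow-v\nearrow v\searrow0$, during which no operation acts. An idle loop of length $L$ uses fuel $L^3/48$. By dividing an interval of length $L$ into finitely many idle loops of suitable lengths, we can use any prescribed amount of fuel in $(0,L^3/48]$.

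*Step 4: orbits produce trajectories.* Take an orbit of $\widetilde\Gamma$ from $(p,1,1)$, and now put

$$t_k:=2-\rho_k-2^{-k}.$$

Then $t_0=0$ and $t_{k+1}-t_k\ge2^{-k-1}$. We construct an ordinary trajectory inductively so that, at time $t_k$,

- $a,\xi,g,w$ vanish and $\psi=2^{-12}8^{-k}$;
- the only occupied bank is $b_k$, and it contains $\theta^k(1,p_k,\varepsilon_k,\rho_k)$.

First use loops to perform the transfers for step $k$ described before Lemma 4.1. Their total amount is $\theta^k$, and they incur no cost. During these loops $\rho_{k+1}\le r\le2$ and $0\le\psi\le\varepsilon_{k+1}$. Hence both coordinates of $g_{b_{k+1}}$ end in $[0,2\theta^k]$. Return them to zero by at most two discharge loops.

We have used at most $\ell$ loops, so time $L\ge2^{-k-2}$ remains before $t_{k+1}$. The fuel still to be spent is positive and less than $2^{-12}8^{-k}<L^3/48$. Idle loops therefore complete the induction step.

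As $t\uparrow T_0:=2-\lim\rho_k$, every coordinate except $r$ tends to zero. If $\rho_k\to0$, this is the required ordinary trajectory. Otherwise, give $f_+$ and $f_-$ equal weights on $[T_0,2]$. Only $r$ then moves, and the relaxed trajectory reaches the origin at time $2$. $\triangle$

## 6 Reachable Sets, Optimal Values, and Discrete Approximations

We can now state the main result.

**Theorem 6.1 (universality of reachable sets).** *For each $d$ there are a two-valued inclusion and a rational vector $e$ with the following property. For every compact $K\subset[0,1]^d$ and every Suslin $S\subset K$, there is $c\in[0,1]$ such that*

$$S=\{y\in\mathbb R^d\mid(y,c,e)\in\mathcal R\},\qquad K=\{y\in\mathbb R^d\mid(y,c,e)\in\widehat{\mathcal R}\}. \tag{6.1}$$

*There is also a quadratic inclusion with this property, for which the $w$-coordinate of $e$ is zero.*

**Proof.** Apply Theorem 5.1 or Theorem 4.2 to the marked inclusion of Theorem 3.2, and include the remaining zero coordinates of $(y,c,0)$ in $e$. $\triangle$

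In particular, $\mathcal R$ is not Borel. The theorem also concerns convex systems: the relaxation of a two-valued inclusion is a control-affine system with one input ranging over $[-1,1]$. Thus every compact subset of $[0,1]^d$ is a section of the reachable set of one such polynomial system.

**Corollary 6.2 (two nilpotent matrices).** *There are strictly lower triangular rational matrices $A_1,A_2$ such that the set reachable at time one from the first basis vector by $\dot X\in\{A_1X,A_2X\}$ is not Borel.*

**Proof.** Take the two-valued inclusion of Theorem 6.1. By triangularity, we can assign positive integer degrees to the coordinates so that differentiation along either field strictly lowers the weighted degree.

Let $X(x)$ list, in order of increasing degree, all monomials whose degree does not exceed the largest degree of a coordinate. Along $f_j$ we have $\dot X=A_jX$, with $A_j$ as stated, and $X(0)$ is the first basis vector. The reachable set is $X(\mathcal R)$. Its preimage under the continuous injection $X$ is the non-Borel set $\mathcal R$. $\triangle$

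Next take either inclusion of Theorem 6.1, with $d+1$ in place of $d$. For $y\in[0,1]^d$, consider the *Mayer problem*

$$(P_y)\qquad\text{minimize }x_{d+1}(1)\quad\text{subject to (1.2) and }\ x^\circ(1)=(y,c,e),$$

where $x^\circ$ is $x$ with coordinate $d+1$ omitted. The cost is linear and the endpoint constraints are affine. Let $(R_y)$ be the relaxed problem.

Compactness of $\widehat{\mathcal R}$ makes $\inf(R_y)$ lower semicontinuous in $y$. Since Suslin sets are preserved by projections and countable intersections, $\inf(P_y)$ has a Suslin epigraph. Also $\inf(R_y)\le\inf(P_y)$. For values in $[0,1]$, these are the only restrictions.

**Theorem 6.3 (universality of optimal values).** *Let $\widehat V\le V$ be functions from $[0,1]^d$ to $[0,1]$. Suppose that $\widehat V$ is lower semicontinuous and that $V$ has a Suslin epigraph. Then there is $c\in[0,1]$ such that, for every $y\in[0,1]^d$, both problems have optimal solutions and*

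$$\min(P_y)=V(y),\qquad\min(R_y)=\widehat V(y).$$

**Proof.** In Theorem 6.1, let $S$ and $K$ be the intersections of $[0,1]^{d+1}$ with the epigraphs of $V$ and $\widehat V$, respectively. $\triangle$

Following [16], we discretize the dynamics and perturb the endpoint constraints. Let $v_N(y)$ be the minimum of coordinate $d+1$ of $x^N$, subject to

$$x^0=0,\qquad x^{k+1}\in x^k+N^{-1}F(x^k),\qquad\|(x^N)^\circ-(y,c,e)\|_\infty\le\eta_N. \tag{6.2}$$

Unlike the auxiliary problems of [16, Section 3], these problems do not use an optimal arc as part of their data.

**Theorem 6.4 (limits of discrete approximations).** *Let $d=1$, $\eta_N\downarrow0$, and $N\eta_N\to\infty$.*

(i) *For every $c$ and $y$, one has $v_N(y)\to\inf(R_y)$.*

(ii) *For every sequence $\delta_N\downarrow0$, there is $c$ such that all problems $(P_y)$ are stable with respect to relaxation, their value is continuous in $y$, and*
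$$\min(P_0)-v_N(0)\ge\delta_N\quad\text{for all large }N.$$

(iii) *There is $c$ such that $\min(R_y)=0$ and $\min(P_y)\in\{0,1\}$ for all $y$, while no Borel function $v$ satisfies*
$$|v(y)-\min(P_y)|<1/2\quad\text{for all }y\in[0,1].$$

**Proof.** (i) We recall the rounding argument of [20]. Given weights $\lambda$, construct ordinary weights $\chi$ that are constant on mesh intervals. On $[k/N,(k+1)/N)$ choose an index maximizing

$$\int_0^{(k+1)/N}\lambda_j-\int_0^{k/N}\chi_j.$$

At mesh points the numbers $\int_0^t(\lambda_j-\chi_j)$ sum to zero and, by induction, are at least $-1/N$. Hence their absolute values are at most $m/N$ for all $t$.

Along the relaxed trajectory $x$, integration by parts now gives $\int_0^t\sum_j(\chi_j-\lambda_j)f_j(x)=O(1/N)$. By Gronwall's lemma, the Euler polygon generated by $\chi$ stays within $C/N$ of $x$, with $C$ independent of $\lambda$. Thus $\limsup v_N(y)\le\inf(R_y)$. The reverse inequality for the lower limit holds because every sequence of Euler polygons with $N\to\infty$ has a subsequence converging uniformly to a relaxed trajectory.

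(ii) Choose a continuous $V:[0,1]\to[0,1]$ with $V(0)=1$ and $V(\eta_N/2)\le1-\delta_N-\eta_N$ for large $N$. Apply Theorem 6.3 with $\widehat V=V$. Once $C/N\le\eta_N/2$, rounding an optimal arc of $(P_{\eta_N/2})$ gives a trajectory feasible in (6.2) for $y=0$. Its cost is at most $1-\delta_N$.

(iii) Let $A\subset[0,1]$ be Suslin and non-Borel. Apply Theorem 6.3 with $\widehat V=0$, $V=0$ on $A$, and $V=1$ off $A$. A function $v$ with the stated accuracy would satisfy $A=\{v<1/2\}$, so it cannot be Borel. $\triangle$

Assertion (iii) is independent of the Euler scheme. It covers adaptive meshes, penalties, and constraint perturbations, provided the output at each stage is Borel in $y$. It also covers any countable iteration of limits, upper limits, and lower limits of these outputs.

The Mayer problems above may have relaxation gaps. The next result shows that the existence of minimizers is just as irregular in fixed-endpoint problems that have no gap.

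Take the quadratic inclusion of Theorem 6.1 and write $(y,c,e)=(\zeta(y),0)$. Choose rational polynomials $L_j$ with $L_j(u_i)=\delta_{ij}$, and put $\vartheta(z,v):=\sum_jL_j(v)^2Q_j(z)$. Consider

$$(B_y)\qquad\text{minimize }\int_0^1\vartheta(z,\dot z)\,dt,\qquad\dot z\in\{u_1,\dots,u_m\},\quad z(0)=0,\quad z(1)=\zeta(y).$$

**Theorem 6.5 (Bolza problems with a constant velocity set).** *Let $K,S,c$ be as in (6.1). Every $(B_y)$ is stable with respect to relaxation. Its infimum is zero exactly when $y\in K$. For $y\in K$, it has an optimal solution exactly when $y\in S$.*

**Proof.** The ordinary and relaxed values are the infima of $w$ over $(\zeta(y),w)\in\mathcal R$ and $(\zeta(y),w)\in\widehat{\mathcal R}$, respectively.

On each of $N$ equal subintervals, replace given weights by ordinary weights with the same integrals. This preserves $z(1)$ and changes $w(1)$ by $O(1/N)$. Hence the two values agree. The remaining assertions follow from (6.1), the inequality $w\ge0$, and the compactness of $\widehat{\mathcal R}$. $\triangle$

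## 7 Intermediate Local Minimizers and Rational Data

Recall from [16, Definitions 2.2 and 2.4] that an *intermediate local minimizer* is a feasible arc that is optimal among the feasible arcs in some $W^{1,p}$-neighborhood, where $1\le p<\infty$. It is a *relaxed* intermediate local minimizer if it has this property for $(R)$, with the same cost.

Given a quadratic inclusion and a vector $\zeta$, add a clock $\tau$ and a zero velocity. Consider the problem $(L_\zeta)$:

$$\begin{gathered}\text{minimize }-\tau(1),\qquad(\dot z,\dot w,\dot\tau)\in\{(u_j,Q_j(z),1)\mid1\le j\le m\}\cup\{0\},\\(z,w,\tau)(0)=0,\qquad z(1)=\tau(1)\zeta,\qquad w(1)=0.\end{gathered}$$

Its cost and endpoint constraints are linear. The zero arc is always feasible.

**Theorem 7.1 (universality of local minimality).** *The zero arc is an intermediate local minimizer of $(L_\zeta)$ if and only if $(\zeta,0)\notin\mathcal R$. It is a relaxed intermediate local minimizer if and only if $(\zeta,0)\notin\widehat{\mathcal R}$.*

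*In particular, for the quadratic inclusion of Theorem 6.1 and $\zeta=\zeta(y)$, these properties hold exactly when $y\notin S$ and $y\notin K$, respectively.*

**Proof.** Suppose that a feasible arc has $\tau(1)=T>0$. Lemma 2.3 gives an arc $\tilde z$ from $0$ to $T\zeta$ on $[0,T]$, with ordinary weights and $w\equiv0$. By homogeneity, $t\mapsto\tilde z(Tt)/T$ shows that $(\zeta,0)\in\mathcal R$. Thus, if $(\zeta,0)\notin\mathcal R$, the zero arc is even globally optimal.

Conversely, let an ordinary trajectory $(z,w)$ reach $(\zeta,0)$. For $0<T\le1$, follow $t\mapsto(Tz(t/T),0,t)$ until time $T$, and then use the zero velocity. This arc is feasible and has cost $-T$. Its $W^{1,p}$-norm is $O(T^{1/p})$, so the zero arc is not an intermediate local minimizer.

The same argument with arbitrary weights proves the relaxed assertion. $\triangle$

Choose $S$ non-Borel. Suppose that each of countably many necessary optimality conditions is satisfied by the zero arc on a Borel set of parameters $y$. The intersection of these sets is Borel and contains the complement of $S$, so it also contains a point of $S$. At that parameter the zero arc passes all the tests without being an intermediate local minimizer.

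So far the real number $c$ has carried infinitely much information. Our final result removes this feature. We use the standard classes of recursion theory [19]. A $\Pi^0_1$-complete set is undecidable. A $\Sigma^1_1$-complete set is not arithmetical, and neither is its complement.

**Theorem 7.2 (rational data).** *Each of the following assertions holds for some fixed two-valued inclusion and some computable sequence of rational points $x_n$.*

(i) *All $x_n$ belong to $\widehat{\mathcal R}$, and $\{n\mid x_n\in\mathcal R\}$ is $\Sigma^1_1$-complete.*

(ii) *The set $\{n\mid x_n\in\widehat{\mathcal R}\}$ is $\Pi^0_1$-complete.*

*Each also holds for some fixed quadratic inclusion, with points of the form $x_n=(\zeta_n,0)$.*

**Proof.** A nondeterministic counter machine can be written as a marked inclusion. Encode its finitely many internal states by rational values of one coordinate, and encode a counter with value $k$ by $2^{-k}$. Incrementing halves this coordinate. Decrementing doubles it and requires it to be at most $1/2$. The two outcomes of a zero test require it to equal $1$ or to be at most $1/2$. These conditions are polyhedral, and the orbits from an encoded configuration are exactly its infinite computations. Recall that counter machines compute all partial recursive functions [15].

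For (ii), take a deterministic machine whose set of nonhalting inputs is $\Pi^0_1$-complete.

For (i), we use the familiar recurrence argument; cf. [1, 11]. Write a $\Sigma^1_1$-complete set in the normal form

$$A=\{n\mid\exists f:\mathbb N\to\mathbb N\ \ \forall k\ \ \mathcal T(n,f(0),\dots,f(k))\},$$

with $\mathcal T$ recursive [19, Chapter 16]. On input $n$, the machine guesses each successive $f(k)$ by incrementing a counter until it chooses to stop. It then evaluates $\mathcal T$. It halts if the test fails, and otherwise makes one marked transition and continues.

An infinite computation always exists, since the first guessing loop may continue forever. A recurrent computation exists exactly when $n\in A$.

In both cases, Theorems 4.2 and 5.1 give the required inclusions and points. $\triangle$

With zero cost and the constraint $x(1)=x_n$, assertion (i) says that relaxation stability is $\Sigma^1_1$-complete within a fixed family of rational problems; here an infeasible problem has value $+\infty$. By Theorem 7.1, intermediate local minimality of the zero arc in the corresponding problems $(L_{\zeta_n})$ is $\Pi^1_1$-complete. Neither property can be determined by an algorithm followed by finitely many limits, since such a procedure defines an arithmetical set. By (ii), even relaxed intermediate local minimality is undecidable.
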